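\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\Read}{\mathrm{Read}}
\newcommand{\Ygen}{Y^{\mathrm{gen}}}

\title{Comparing Incomplete B\"uchi Automata:\\ thorough refinement is undecidable,\\ unless replacements may use a fresh proposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Incomplete B\"uchi Automata (IBAs), as studied by Menghi, Spoletini and Ghezzi~\cite{MSG}, describe a system whose black box states are still to be designed. Their refinement relation $\preceq$ lets the developer fill the boxes, but it keeps the regular states and their transitions in place. It does not apply when a design is restructured, for instance by moving a loop into a box. This report asks whether one can decide, given two IBAs $\M$ and $\N$, that \emph{every language implementable from $\N$ is also implementable from $\M$}. We call this relation \emph{thorough refinement}. As in~\cite{MSG}, implementations are finite B\"uchi automata (BAs).

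The answer depends on a detail of~\cite{MSG}: a replacement may use atomic propositions that the model does not have. Let $\M$ and $\N$ be defined over the same nonempty set of propositions.
\begin{itemize}
\item If fresh propositions are allowed, thorough refinement is EXPSPACE-complete. One fresh proposition gives the same relation as any larger number, and a single implementation of $\N$, of polynomial size, is a complete test (Theorems~\ref{th:generic} and~\ref{th:complexity}).
\item If they are forbidden, thorough refinement and the induced equivalence are undecidable. This holds over a single proposition and for one fixed $\M$ with two boxes (Theorem~\ref{th:undecidable}).
\end{itemize}

The closest earlier results concern \emph{matching}, that is, substituting languages for variables so as to obtain one given regular language. Conway's theory~\cite{Conway} makes matching decidable, and Bala~\cite{Bala} proved it EXPSPACE-complete. Conway's results are extended to infinite words and trees in~\cite{Camino}, and variables that occur only once are considered in~\cite{AGM}. Matching corresponds to the case in which $\N$ has no boxes. The boxes of $\N$ add a universal quantifier over languages, and to our knowledge the resulting problem has not been settled before. The name of the relation comes from modal transition systems, where the analogous branching time problem is EXPTIME-complete~\cite{BKLS}.

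Section~\ref{sec:modeling} defines thorough refinement and describes the implementable languages. Section~\ref{sec:open} gives the decision procedure and its complexity when fresh propositions are allowed. Section~\ref{sec:closed} proves undecidability when they are not.

\section{Modeling and comparing implementations}
\label{sec:modeling}

Section~\ref{sec:thorough} introduces the relation. Section~\ref{sec:fillings} represents implementations as substitutions of languages, and Section~\ref{sec:saturation} treats the case of a single target language.

\subsection{Thorough refinement}
\label{sec:thorough}

An IBA is a tuple $\M=\langle\Sigma,R,B,Q,\Delta,Q^0,F\rangle$. Its finite state set $Q$ is partitioned into regular states $R$ and boxes $B$. It has transitions $\Delta\subseteq Q\times\Sigma\times Q$, initial states $Q^0$ and accepting states $F$. A BA is an IBA without boxes. Throughout, $\Sigma=2^{AP}$ with $AP\neq\emptyset$, and $\Gamma$ denotes an alphabet $2^{AP'}$ with $AP'\supseteq AP$ finite. Letters in $\Gamma\setminus\Sigma$ are \emph{fresh}. If $\Gamma\neq\Sigma$, there are at least two of them. In complexity statements $\Sigma$ is listed in the input.

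\begin{mydef}[Implementation]
\label{def:impl}
A BA $\D$ over $\Gamma$ is an implementation of $\M$ if there is a map $h$ from its states to $Q$ such that:\footnote{These are Definitions 1.15 and 1.16 of~\cite{MSG}, with the refinement relation written as a map. Condition 8 of Definition 1.15 is read as in the explanation that follows it.}
\begin{enumerate}
\item each $q\in R$ has exactly one preimage, which is initial (accepting) if and only if $q$ is;
\item $h$ maps initial states to initial states and accepting states to accepting states;
\item each transition $(p,c,p')$ of $\D$ satisfies $(h(p),c,h(p'))\in\Delta$ or $h(p)=h(p')\in B$;
\item each transition of $\M$ is the image of a transition of $\D$.
\end{enumerate}
The set of the languages $\Lang(\D)$ of these implementations is denoted by $\Imp_\Gamma(\M)$.
\end{mydef}

\begin{mydef}[Thorough refinement]
For IBAs $\M$ and $\N$ over $\Sigma$, we write $\M\sqsubseteq_\Gamma\N$ if $\Imp_\Gamma(\N)\subseteq\Imp_\Gamma(\M)$. The relation $\sqsubseteq_\Sigma$ is \emph{closed} thorough refinement. \emph{Open} thorough refinement, written $\M\sqsubseteq\N$, holds if $\M\sqsubseteq_\Gamma\N$ for every $\Gamma$.
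\end{mydef}

Since $\preceq$ is transitive~\cite{MSG}, $\M\preceq\N$ implies $\M\sqsubseteq\N$, which implies $\M\sqsubseteq_\Sigma\N$. Neither converse holds. To see this, fix two distinct letters $a,\#\in\Sigma$.

Let $\M$ be $q_0\xrightarrow{a}b\xrightarrow{\#}q_1\xrightarrow{\#}q_1$, where $q_0$ is initial, $b$ is a box and $q_1$ is accepting. Let $\N$ have the additional retry transition $b\xrightarrow{a}q_0$. The implementable languages are $aX\#^\omega$ and $(aY'a)^*aY\#^\omega$, respectively, for regular $X,Y,Y'$. The choice $X=(Y'aa)^*Y$ shows that $\M\sqsubseteq\N$, although the retry transition rules out $\M\preceq\N$.

Next, let $\N$ enter an accepting box on its first letter $a$. Let $\M$ first read $a$ and then enter an accepting box on any letter of $\Sigma$. Then $\M\sqsubseteq_\Sigma\N$, but for a fresh letter $c$ only $\N$ can implement $\{ac^\omega\}$.

\subsection{Slots and fillings}
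\label{sec:fillings}

An \emph{entry} of $\M$ is a transition from a regular state to a box, or an initial box. An \emph{exit} is a transition from a box to a regular state. An \emph{inner path} is a path of at most $2|B|$ transitions of $\Delta$, possibly none, all of whose states are boxes. The term \emph{subword} always means scattered subword.

\begin{mydef}[Slots and ranges]
For each entry $e$ and exit $f$, $\M$ has two \emph{finite slots} $(e,f,0)$ and $(e,f,1)$. For each entry $e$, it has an \emph{infinite slot} $(e,\infty)$. For a slot $s$, let $J_s\subseteq\Sigma^*$ be the finite set of labels of the inner paths that start in the box of $e$ and
\begin{itemize}
\item end in the box of $f$, if $s=(e,f,0)$;
\item end in the box of $f$ and visit an accepting box, if $s=(e,f,1)$;
\item end in an accepting box, if $s=(e,\infty)$.
\end{itemize}
The \emph{range} $K_s$ of a finite (infinite) slot is the set of finite (infinite) words over $\Gamma$ that have a subword in $J_s$.
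\end{mydef}

Informally, a slot stands for one stay among the boxes. During the stay the system may read any letters, but it must also read those that take it from one box to the next.

The \emph{template} of $\M$ is the following graph. It contains the regular states, with their initial and accepting status, and the transitions between them. For each slot $s$ it has two new nodes and an edge $u_s\xrightarrow{s}v_s$. If the entry of $s$ is $(p,c,b)$, there is an edge $p\xrightarrow{c}u_s$, and if the entry is an initial box, $u_s$ is initial. If $s$ has the exit $(b',c',q)$, there is an edge $v_s\xrightarrow{c'}q$. The node $u_s$ is accepting if $s$ has the form $(e,f,1)$.

Let $T_\M$ be the set of labels of the template paths that start in an initial node and either visit accepting nodes infinitely often or end with an infinite slot. An exit and an entry lie between any two slots, so:
\begin{equation}
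\label{eq:spacing}
\text{in a word of $T_\M$, any two slot occurrences are separated by at least two letters of $\Sigma$.}
\end{equation}

\begin{mydef}[Filling]
A \emph{filling} $X$ of $\M$ over $\Gamma$ assigns to each slot $s$ a regular or $\omega$-regular language $X_s\subseteq K_s$. The language $\M[X]\subseteq\Gamma^\omega$ is obtained from $T_\M$ by replacing each occurrence of each slot $s$, independently, with a word of $X_s$.
\end{mydef}

\begin{lemma}[Implementations and fillings]
\label{lem:fillings}
$\Imp_\Gamma(\M)$ is the set of the languages $\M[X]$, where $X$ is a filling over $\Gamma$. If fillings are given by nondeterministic automata, both translations take polynomial time. For fixed $\M$, they increase the number of states at most linearly.
\end{lemma}

\begin{proof}
($\subseteq$) Let $\D$ and $h$ be as in Definition~\ref{def:impl}. Identify the regular states with their preimages, and call the other states of $\D$ \emph{hidden}. By conditions 3 and 4, $\D$ and $\M$ have the same transitions between regular states.

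For an entry $e=(p,c,b)$, let $I_e$ be the set of $c$-successors of $p$ in $h^{-1}(b)$. If $e$ is an initial box $b$, let $I_e$ be the set of initial states in $h^{-1}(b)$. For an exit $f=(b',c',q)$, let $O_f$ be the set of $c'$-predecessors of $q$ in $h^{-1}(b')$. Consider the paths of $\D$ that start in $I_e$ and contain only hidden states. Let $X_{(e,f,0)}$ contain the labels of those that end in $O_f$, and $X_{(e,f,1)}$ the labels of those that also visit an accepting state. Let $X_{(e,\infty)}$ contain the labels of the infinite accepting ones.

Apply $h$ to such a path, stopping at an accepting state in the infinite case. Drop the steps that stay in the same box, and remove cycles while keeping one visit to an accepting box if one is required. The result is an inner path, so $X_s\subseteq K_s$. Cutting an accepting run of $\D$ at its regular states shows that $\Lang(\D)\subseteq\M[X]$. Concatenating paths of $\D$ along a template path shows the converse.

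($\supseteq$) Let $\mathcal{B}$ be the graph formed by the boxes, the transitions between them, and a self-loop on each box for each letter of $\Gamma$. For each slot $s$, take the product of $\mathcal{B}$ with an automaton for $X_s$, and let $h$ be the projection on $\mathcal{B}$. The \emph{start states} pair the box of the entry with an initial state. For a finite slot, the \emph{end states} pair the box of the exit with a final state.

For $s=(e,f,0)$, no state of the product is accepting. For $s=(e,\infty)$, a state is accepting if both of its components are. For $s=(e,f,1)$, add a phase that marks exactly one position of a path from a start state to an end state. The marked position must lie over an accepting box, and only marked states are accepting. In particular, no accepting run stays forever in the product of a finite slot. Since $X_s\subseteq K_s$, each product reads exactly $X_s$.

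Keep the regular part of $\M$. Connect each product to it by copies of its entry and exit, making the start states initial if the entry is an initial box. The resulting BA accepts $\M[X]$ and satisfies conditions 1--3. For condition 4, add one more copy of each transition that touches a box, with a new non-initial, non-accepting state at each box end. These copies lie on no accepting run.
\end{proof}

\subsection{Implementing a given language}
\label{sec:saturation}

The next lemma is Conway's saturation argument~\cite{Conway,Camino}, applied to fillings. Let $\A$ be a BA over $\Gamma$ with $n$ states. Two finite words are \emph{$\A$-equivalent} if they connect the same pairs of states, and also the same pairs by paths that visit an accepting state. Two infinite words are $\A$-equivalent if they are accepted from the same states. There are at most $3^{n^2}+2^n$ classes. Each has an automaton of exponential size, obtained from the transition monoid for finite words and by B\"uchi complementation~\cite{SVW} for infinite words. A filling is \emph{$\A$-saturated} if each $X_s$ is the intersection of $K_s$ with a union of classes.

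\begin{lemma}[Saturation]
\label{lem:saturation}
If $\M[X]\subseteq\Lang(\A)$, there is an $\A$-saturated filling $X'$ with $\M[X]\subseteq\M[X']\subseteq\Lang(\A)$. Whether $\Lang(\A)\in\Imp_\Gamma(\M)$ can be decided in exponential space.
\end{lemma}

\begin{proof}
Let $X'_s$ contain the words of $K_s$ that are equivalent to a word of $X_s$. Take $v\in\M[X']$, and replace each of its slot words with an equivalent word from $X$. The new word has an accepting run in $\A$. Each segment of this run that reads a slot word can be exchanged for one that reads the corresponding factor of $v$, preserving endpoints and acceptance. Thus $v\in\Lang(\A)$.

It therefore suffices to test $\M[X]=\Lang(\A)$ for all saturated fillings $X$. Each is described by exponentially many bits and yields a BA of exponential size by Lemma~\ref{lem:fillings}. Equivalence of BAs is decidable in polynomial space~\cite{SVW}.
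\end{proof}

Saturation also explains what thorough refinement preserves. A \emph{requirement} consists of an $\omega$-regular claim $P\subseteq\Gamma^\omega$ and a finite set $S$ of ultimately periodic scenarios that the system must be able to exhibit. An IBA $\M$ \emph{can meet} it if $S\subseteq L\subseteq P$ for some $L\in\Imp_\Gamma(\M)$.

\begin{proposition}[Preservation of requirements]
$\M\sqsubseteq_\Gamma\N$ if and only if $\M$ can meet every requirement that $\N$ can meet.
\end{proposition}

\begin{proof}
($\Rightarrow$) is immediate. ($\Leftarrow$) Suppose that $P=\Lang(\A)$ belongs to $\Imp_\Gamma(\N)\setminus\Imp_\Gamma(\M)$. For each of the finitely many $\A$-saturated $X$ with $\M[X]\subseteq P$, put into $S$ an ultimately periodic word of the nonempty $\omega$-regular set $P\setminus\M[X]$. Then $\N$ can meet the requirement, and by Lemma~\ref{lem:saturation} $\M$ cannot.
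\end{proof}

\section{Checking open thorough refinement}
\label{sec:open}

Section~\ref{sec:generic} reduces the infinitely many implementations of $\N$ to one. Section~\ref{sec:procedure} derives the decision procedure and a matching lower bound.

\subsection{The generic implementation}
\label{sec:generic}

Fix an alphabet $\Gamma_1\neq\Sigma$ and two fresh letters $\alpha,\beta\in\Gamma_1$. Encoding variables with two unused letters is a known device for pattern languages~\cite{OU}. Here the variables stand for sets of finite or infinite words, and the encoding must also account for the ranges created by adjacent boxes.

\begin{mydef}[Generic filling]
Identify the slots of $\N$ with the integers $1,2,\dots$. For a slot $s$ and a word $w=c_1\cdots c_r\in J_s$, the \emph{block} $[s,w]$ is the word $\alpha^sc_1\alpha^s\cdots c_r\alpha^s$, followed by $\beta^\omega$ if $s$ is infinite. The \emph{generic filling} of $\N$ is given by $\Ygen_s=\{[s,w]\mid w\in J_s\}$.
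\end{mydef}

Informally, a block displays its slot and the letters that the slot is forced to read. It never has two consecutive letters of $\Sigma$, so an implementation of $\M$ cannot visit a regular state in the middle of it.

\begin{theorem}[Completeness of the generic implementation]
\label{th:generic}
The following are equivalent:
\begin{enumerate}
\item $\M\sqsubseteq\N$;
\item $\M\sqsubseteq_{\Gamma_1}\N$;
\item $\N[\Ygen]\in\Imp_{\Gamma_1}(\M)$.
\end{enumerate}
If they hold, each $n$-state implementation of $\N$, over any $\Gamma$, has the same language as an implementation of $\M$ with at most $C(n+1)$ states, where $C$ depends only on $\M$ and $\N$.
\end{theorem}

\begin{proof}
Statement 1 implies 2, and 2 implies 3 by Lemma~\ref{lem:fillings}. Assume 3, and let $X$ be a filling with $\M[X]=\N[\Ygen]$.

Extend $\Sigma$ with one \emph{block letter} $\langle s,w\rangle$ for each block. Let $\mu$ be the morphism that fixes $\Sigma$ and sends $\langle s,w\rangle$ to $[s,w]$. Call a finite or infinite word \emph{spaced} if any two of its block letters are separated by at least two letters of $\Sigma$, and the block letter of an infinite slot occurs only as the last letter.

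The map $\mu$ is injective on spaced words. Indeed, the blocks of an image are its maximal factors that start with a fresh letter, contain no two consecutive letters of $\Sigma$, and end with a fresh letter if they are finite. Each block determines $s$ and $w$.

Let $G$ be obtained from $T_\N$ by replacing each occurrence of a slot $s$ with any letter $\langle s,w\rangle$. By~\eqref{eq:spacing} the words of $G$ are spaced, and $\mu(G)=\N[\Ygen]$. For each slot $t$ of $\M$, let
\[
Z_t=\{z\mid z\text{ is spaced and }\mu(z)\in X_t\},
\]
and let $G'$ be obtained from $T_\M$ by substituting $Z_t$ for each $t$. We prove that $G'=G$.

($G'\subseteq G$) A word of $G'$ is spaced, by~\eqref{eq:spacing} and because an infinite block can occur only in an infinite slot. Its image lies in $\M[X]=\mu(G)$. By injectivity it belongs to $G$.

($G\subseteq G'$) Let $g\in G$, and fix a word of $T_\M$ and a choice of slot words that produce $\mu(g)$. Every fresh letter of $\mu(g)$ belongs to a slot word. Between two successive fresh letters of a block there is at most one letter of $\Sigma$. By~\eqref{eq:spacing}, these two fresh letters belong to the same slot occurrence. Hence every block lies entirely within one slot word. The factorization of $\mu(g)$ is therefore the image of a factorization of $g$. Factors of $g$ are spaced, so $g\in G'$.

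Now let $Y$ be any filling of $\N$ over any $\Gamma$. Define a substitution $\theta$ that fixes $\Sigma$ by
\[
\theta(\langle s,w\rangle)=\{y\in Y_s\mid w\text{ is a subword of }y\}.
\]
Since $Y_s\subseteq K_s$, the union of these sets over $w\in J_s$ is $Y_s$. Thus $\theta(G)=\N[Y]$.

Put $X'_t=\theta(Z_t)$. If $t$ is finite, the words of $X'_t$ are finite. If $t$ is infinite, each $z\in Z_t$ has infinitely many letters of $\Sigma$ or ends with the block letter of an infinite slot, so the words of $X'_t$ are infinite. For $z\in Z_t$, the word $\mu(z)$ has a subword in $J_t\subseteq\Sigma^*$. The sequence of the $\Sigma$-letters of $\mu(z)$ is a subword of every word in $\theta(z)$. Hence $X'_t$ lies in the range of $t$ over $\Gamma$.

The finite words of $Z_t$ form a regular language and its infinite words an $\omega$-regular one: an automaton checks the spacing and simulates an automaton for $X_t$ on the image of each letter. These automata do not depend on $Y$. If $Y$ comes from an $n$-state implementation, each of the finitely many sets $\theta(\langle s,w\rangle)$ has an automaton with $O(n+1)$ states. By substitution, so does $X'_t$. Thus $X'$ is a filling, and
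\[
\M[X']=\theta(G')=\theta(G)=\N[Y].
\]
Lemma~\ref{lem:fillings} gives statement 1 and the bound on the number of states.
\end{proof}

\subsection{The decision procedure}
\label{sec:procedure}

Algorithm~\ref{alg:open} works over the alphabet $\Gamma_1$ obtained by adding one proposition. It builds the generic implementation of $\N$ (Line~\ref{line:generic}) and searches for an equivalent saturated implementation of $\M$ (Lines~\ref{line:for}--\ref{line:end}). It is correct by Theorem~\ref{th:generic} and Lemma~\ref{lem:saturation}.

\begin{algorithm}[ht]
\caption{Decides whether $\M\sqsubseteq\N$.}
\label{alg:open}
\begin{algorithmic}[1]
\Procedure{OpenRefinement}{$\M,\N$}
\State $\A\gets$ an implementation of $\N$ with language $\N[\Ygen]$; \label{line:generic}
\For{each $\A$-saturated filling $X$ of $\M$ over $\Gamma_1$} \label{line:for}
\State \textbf{if} $\M[X]=\Lang(\A)$ \textbf{then return} true;
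\EndFor \label{line:end}
\State \Return false;
\EndProcedure
\end{algorithmic}
\end{algorithm}

The lower bound is a variant of the hardness of matching~\cite{Bala}. Since a slot labels only one edge of a template, we give a direct proof, using a standard encoding of tilings (compare~\cite{CDLV}).

\begin{theorem}[Open thorough refinement complexity]
\label{th:complexity}
Deciding whether $\M\sqsubseteq\N$ is EXPSPACE-complete. Hardness holds even if $\N$ has no boxes and $\M$ has one box, with one entry and one exit.
\end{theorem}

\begin{proof}
There are polynomially many slots, and each $J_s$ has an automaton of polynomial size. Hence $\A$ has polynomial size, and Lemma~\ref{lem:saturation} gives the upper bound.

The following problem is EXPSPACE-complete~\cite{vEB,CDLV}. Given tiles with horizontal and vertical compatibility relations, and $n$ in unary, decide whether some rectangle with $2^n$ columns has a tiling with prescribed first and last tiles.

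Write a cell as $\diamond$, followed by its column number in $n$ bits and by its tile. Write a tiling as its cells, row after row, followed by $\diamond^\omega$. Let $\Sigma_0$ be the alphabet used. Let $E\subseteq\Sigma_0^\omega$ contain the words that have the wrong format, a wrong first or last cell, a column number that is not the successor modulo $2^n$ of the previous one, or a horizontal conflict. A BA of polynomial size accepts $E$ by guessing the error.

For $0\le i\le n$, let $A_i$ contain the words $x$ such that $\diamond x$ is a sequence of at least two cells with the following property. For $i\ge1$, the first and last column numbers agree in bit $i$. For $i=0$, exactly one cell after the first has column $0$, and the first and last tiles are vertically incompatible. Each $A_i$ has an automaton of polynomial size. Put $A=\bigcap_iA_i$. A word of $\Sigma_0^\omega\setminus E$ has a vertical conflict exactly when it has a factor in ${\diamond}A{\diamond}$. So there is no tiling if and only if
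\begin{equation}
\label{eq:tiling}
E\cup\Sigma_0^*{\diamond}A{\diamond}\Sigma_0^\omega=\Sigma_0^\omega .
\end{equation}

Choose $\Sigma$ of polynomial size containing $\Sigma_0$ and further letters $c_0,\dots,c_n,d$. Let
\[
D=\Sigma_0^*d^\omega\ \cup\ \bigcup_i c_i\Sigma_0^\omega\ \cup\ \bigcup_i c_i{\diamond}A_i{\diamond}d^\omega .
\]
Let $\N$ be a BA for $L=D\cup\Sigma_0^\omega$, so that $\Imp_\Gamma(\N)=\{L\}$. Let $\M$ have one non-accepting box, entered and left on $\diamond$, and a regular part such that
\[
\M[X]=D\cup E\cup(\Sigma_0^*\cup\{c_0,\dots,c_n\})\,{\diamond}X{\diamond}\,(\Sigma_0^\omega\cup\{d^\omega\}).
\]
The words $c_i{\diamond}x{\diamond}d^\omega$ show that $\M[X]\subseteq L$ forces $X\subseteq A$. Conversely, $\M[A]\subseteq L$. Thus $\M\sqsubseteq\N$ if and only if $\M[A]=L$, which is equivalent to~\eqref{eq:tiling}. Since EXPSPACE is closed under complement, the lower bound follows.
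\end{proof}

\section{Undecidability of closed thorough refinement}
\label{sec:closed}

Inclusion of pattern languages is undecidable~\cite{JSSY}, also over fixed alphabets with at least two letters~\cite{FR}. Those proofs rely on a variable producing the same word at each occurrence. A box cannot be used in this way, because it may produce a different word at each visit. We instead represent a number by the length of the \emph{shortest} passage through a box. The construction ensures that longer passages can only make the task of $\M$ easier.

Section~\ref{sec:networks} reduces languages to sets of lengths. Section~\ref{sec:rings} prepares an undecidable arithmetic problem, and Section~\ref{sec:reduction} encodes it.

\subsection{Networks}
\label{sec:networks}

\begin{mydef}[Network and reading]
A \emph{network} $\Net$ is an IBA in which all transitions are labeled $a$, no state is initial or accepting, and no transition leads from a box to a box. It comes with a list of \emph{probes} $1,\dots,\kappa$, each consisting of a regular source state and a regular target state.

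A \emph{weighting} $\lambda$ assigns an ultimately periodic set $\lambda(p,b,q)$ of integers $\ge2$, possibly empty, to each pair of transitions $p\to b\to q$ through a box $b$. A \emph{walk} moves between regular states. Each step is a transition, of length $1$, or a crossing $p\to b\to q$, of any length in $\lambda(p,b,q)$.

The \emph{reading} of $\lambda$ is $(\Lambda_1,\dots,\Lambda_\kappa)$, where $\Lambda_t$ is the set of lengths of the walks from the source to the target of probe $t$. The set of all readings is $\Read(\Net)$.
\end{mydef}

Each $\Lambda_t$ is the set of lengths of a regular language, so it is ultimately periodic. For $1\le t\le\kappa$ and $x\ge0$, let $w_{t,x}=\#^ta^{x+1}\#^ta^\omega$, and let $W$ be the $\omega$-regular set of all these words.

\begin{mydef}[Frame]
The \emph{frame} $\widehat\Net$ is the IBA over $\Sigma$ obtained by adding the following regular parts to $\Net$:
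\begin{itemize}
\item for each probe $t$, a new path labeled $\#^ta$ from a new initial state to its source;
\item for each probe $t$, a new path labeled $\#^t$ from its target to a new accepting state with an $a$-loop;
\item a disjoint BA that accepts $\Sigma^\omega\setminus W$.
\end{itemize}
\end{mydef}

Informally, the last part hides every behavior that is not a measurement. It cannot hide words that contain fresh letters, and this is where the closed alphabet is used.

\begin{lemma}[Languages of a frame]
\label{lem:frame}
The map $\Lambda\mapsto(\Sigma^\omega\setminus W)\cup\{w_{t,x}\mid x\in\Lambda_t\}$ is injective, preserves componentwise unions, and sends $\Read(\Net)$ onto $\Imp_\Sigma(\widehat\Net)$.
\end{lemma}

\begin{proof}
The words $w_{t,x}$ are distinct, and unions are clearly preserved. The only slots of $\widehat\Net$ with a nonempty range are the slots $(e,f,0)$ in which $e$ and $f$ touch the same box. Their range is $\Sigma^*$.

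Every filling $X$ yields all of $\Sigma^\omega\setminus W$. Any other word of $\widehat\Net[X]$ has the form $\#^ta\,u\,\#^{t'}a^\omega$, where $u$ is read from the source of probe $t$ to the target of probe $t'$. The word $u$ is empty or ends with $a$. Hence the whole word is in $W$ exactly when $u\in a^*$ and $t=t'$. It follows that $\widehat\Net[X]$ is the image of the reading for the weighting $\{i+2\mid a^i\in X_s\}$. Every weighting arises in this way, and Lemma~\ref{lem:fillings} completes the proof.
\end{proof}

\subsection{Ring systems}
\label{sec:rings}

Arrange integer variables $n_1,\dots,n_m$ on a ring. An \emph{arc} $\sigma$ is a nonempty sequence of distinct, cyclically consecutive indices. Write $n(\sigma)$ for the sum of its variables, and $z=n_1+\dots+n_m$.

\begin{mydef}[Ring system]
A \emph{test} is an expression $[\sigma,c]$, with $\sigma$ an arc and $c\in\mathbb{N}$, or $[i]$, with $i$ an index. Their values at a vector $n$ are, respectively, the sets of integers
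\[
\{x\mid x\ge n(\sigma)+c\}\qquad\text{and}\qquad\{n_i,2n_i,3n_i,\dots\}.
\]
An \emph{obstruction} is a triple of tests. The vector $n$ \emph{meets} it if $z=x+x'$ for some $x$ in the values of the first two tests and some $x'$ in the value of the third.

A \emph{ring system} consists of $m$, a list of obstructions and a parameter $d\in\mathbb{N}$. A vector is \emph{admissible} if $n_1\ge d+3$ and all $n_i\ge3$. The system is \emph{blocked} if every admissible vector meets some obstruction.
\end{mydef}

The next proof obtains multiplication from $\mathrm{lcm}(u,u+1)$, an idea of Robinson~\cite{Robinson}. P\'erez and Raha~\cite{PR} use it for a related $\forall\exists$ fragment of arithmetic with divisibility. We need the ring form because it lets a network measure both an arc and its complement with the same boxes.

\begin{lemma}[Hardness of ring systems]
\label{lem:rings}
There are constants $m,k$ and a computable sequence of ring systems $S_d$, each with $m$ variables, $k$ obstructions and parameter $d$, such that $S_d$ is blocked if and only if $d$ is not in the halting set.
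\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, there is an integer polynomial $P$ such that $d$ is in the halting set if and only if $P(d,x_2,\dots,x_r)=0$ has a solution in $\mathbb{N}$. Substitute $n_1-3$ for $d$ and $n_i-3$ for $x_i$. Move the negative monomials to the other side, add $1$ to both sides, and multiply both by $3$. Both sides can now be built from the variables and the constant $3$ by addition and multiplication.

Naming the subterms gives a fixed system of equations $u=3$, $u=v$, $u+v=w$ and $uv=w$ over the integers $\ge3$. Together with $n_1=d+3$, it is solvable exactly when $d$ is in the halting set. We rewrite it, with auxiliary variables, using three kinds of conditions:
\begin{enumerate}
\item[(i)] $\sigma<\tau+c$, where $c\in\mathbb{N}$ and each of $\sigma,\tau$ is a variable or a sum of two variables;
\item[(ii)] $u$ divides $w$;
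\item[(iii)] $w\le\mathrm{lcm}(u,v)$.
\end{enumerate}
An equality $\sigma=\tau$ becomes $\sigma<\tau+1$ and $\tau<\sigma+1$. For admissible vectors, $u=3$ becomes $u+u<u+4$, and $n_1=d+3$ becomes $n_1+n_1<n_1+d+4$. The relation $v=u+1$ becomes $u<v$ and $v<u+2$.

Let $\pi(u)=u(u+1)$. With $v=u+1$, we have $w=\pi(u)$ if and only if $u$ and $v$ divide $w$ and $w\le\mathrm{lcm}(u,v)$. Finally, $w=uv$ if and only if $\pi(u+v)=\pi(u)+\pi(v)+w+w$. All auxiliary values are at least $3$.

Place the variables on a ring. For each sum of two variables in a condition (i), and for the sum $u+w$ of each condition (ii), append two new adjacent variables. Equate them to the summands by conditions (i) between single variables, and use the new arc in place of the sum. We may assume $m\ge3$, so the complement $\bar\sigma$ of an arc with one or two indices is an arc. Note that $z-x\ge n(\bar\sigma)+c$ is equivalent to $x\le n(\sigma)-c$.

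Identifying variables with their indices, associate an obstruction with each condition:
\begin{center}
\begin{tabular}{lll}
Condition & Obstruction & It is met when some integer $x$ satisfies\\ \hline
(i) & $([\tau,c],[\tau,c],[\bar\sigma,0])$ & $n(\tau)+c\le x\le n(\sigma)$\\
(ii) & $([u],[w,1],[\bar\rho,1])$ & $u\mid x$ and $w<x<n(\rho)$\\
(iii) & $([u],[v],[\bar w,1])$ & $u\mid x$, $v\mid x$ and $0<x<w$
\end{tabular}
\end{center}
Here $\rho$ is the arc added for $u+w$. A condition (i) or (iii) fails exactly when its obstruction is met. If all conditions (i) hold, then $n(\rho)=u+w$, and the same is true for (ii). So an admissible vector meets no obstruction exactly when it satisfies all conditions. The numbers of variables and obstructions do not depend on $d$.
\end{proof}

\subsection{The reduction}
\label{sec:reduction}

We build two networks with $3k+1$ probes. For readability, the probes are named $0$ and $(j,\ell)$, for $1\le j\le k$ and $1\le\ell\le3$. Probe $(j,\ell)$ corresponds to test $\ell$ of obstruction $j$. Intervals below are intervals of integers.

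\begin{mydef}[Splitting network]
The network $\mathcal{C}$ has two boxes $b_1,b_2$. Its other states are regular, and its transitions are, for $1\le j\le k$,
\begin{gather*}
\mathit{in}_0\to\mathit{in}\to b_1\to q_j\to b_2\to\mathit{out}\to\mathit{out}_0\to\mathit{out}_0,\\
q_j\to g_{j,\ell},\quad b_1\to g_{j,\ell}\quad(\ell=1,2),\qquad g_{j,3}\to q_j,\quad g_{j,3}\to b_2 .
\end{gather*}
Probe $0$ goes from $\mathit{in}_0$ to $\mathit{out}_0$. For $\ell=1,2$, probe $(j,\ell)$ goes from $\mathit{in}$ to $g_{j,\ell}$. Probe $(j,3)$ goes from $g_{j,3}$ to $\mathit{out}$.
\end{mydef}

Informally, a shortest walk for probe $0$ selects a state $q_j$, which splits the walk in two. The other probes expose the lengths of the two parts.

\begin{lemma}[Readings of the splitting network]
\label{lem:splitting}
A tuple $\Lambda$ of ultimately periodic sets is in $\Read(\mathcal{C})$ if and only if every $\Lambda_{j,\ell}\subseteq[2,\infty)$ and one of the following holds:
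\begin{enumerate}
\item $\Lambda_0=\emptyset$;
\item $\Lambda_0=[x+x',\infty)$ for some $j$ and some $x,x'\ge3$ with $x\in\Lambda_{j,1}\cap\Lambda_{j,2}$ and $x'\in\Lambda_{j,3}$.
\end{enumerate}
Moreover, $\Read(\mathcal{C})$ is closed under componentwise union.
\end{lemma}

\begin{proof}
For a weighting $\lambda$, put $U_j=1+\lambda(\mathit{in},b_1,q_j)$ and $V_j=1+\lambda(q_j,b_2,\mathit{out})$. Its reading is
\begin{gather*}
\Lambda_0=\bigcup_j\,(U_j+V_j+\mathbb{N}),\\
\Lambda_{j,\ell}=U_j\cup\lambda(\mathit{in},b_1,g_{j,\ell})\quad(\ell=1,2),\qquad
\Lambda_{j,3}=V_j\cup\lambda(g_{j,3},b_2,\mathit{out}).
\end{gather*}

($\Rightarrow$) If $\Lambda_0\ne\emptyset$, write its minimum as $x+x'$ with $x\in U_j$ and $x'\in V_j$.

($\Leftarrow$) Give the crossing that involves $g_{j,\ell}$ the weight $\Lambda_{j,\ell}$. In case 2, take $U_j=\{x\}$ and $V_j=\{x'\}$ for the given $j$. Leave all remaining weights empty.

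For the union of two readings, either case 1 holds for both, or the witness of the one with the smaller $\min\Lambda_0$ remains a witness.
\end{proof}

\begin{mydef}[Ring network]
The network $\mathcal{R}_d$ has boxes $y_i$ and regular states $p_i,r_i$ for $1\le i\le m$. With indices taken cyclically, it has the transitions
\[
p_i\to y_i\to r_i,\qquad r_i\to p_i,\qquad r_i\to p_{i+1},
\]
except that $p_1\to y_1$ is subdivided by $d$ new regular states. Each test of $S_d$ gives a probe:
\begin{itemize}
\item for $[\sigma,c]$ with $\sigma=(i,\dots,i')$, the source is $p_i$, and the target is the end of a new path of $c+1$ transitions from $r_{i'}$; this target has a self-loop;
\item for $[i]$, the source is $p_i$, and the target is a new successor of $r_i$.
\end{itemize}
Probe $0$ is built in the same way from the test $[(1,\dots,m),0]$.
\end{mydef}

A weighting of $\mathcal{R}_d$ has one set $\lambda_i$ for each box. If none is empty, its \emph{vector} is given by $n_1=\min\lambda_1+d+1$ and $n_i=\min\lambda_i+1$ for $i>1$. This vector is admissible, and every admissible vector comes from a weighting by singletons.

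\begin{lemma}[Readings of the ring network]
\label{lem:ring}
Let $\Lambda$ be the reading of a weighting of $\mathcal{R}_d$. All its components are contained in $[3,\infty)$. If some $\lambda_i$ is empty, then $\Lambda_0=\emptyset$. Otherwise, for the vector $n$ of the weighting:
\begin{enumerate}
\item $\Lambda_0=[z,\infty)$, and each $\Lambda_{j,\ell}$ contains the value of its test at $n$;
\item if all $\lambda_i$ are singletons, each $\Lambda_{j,\ell}$ agrees with that value on $[0,z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every walk for a probe contains a crossing and a further transition, so it has length at least $3$. A walk for probe $0$ crosses every box, so it exists only if no $\lambda_i$ is empty. Assume this from now on.

The shortest passage from $p_i$ to $r_i$ has length $n_i-1$. For $\sigma=(i,\dots,i')$, a walk from $p_i$ to $r_{i'}$ must make all the passages of $\sigma$ and take the transitions between them. Its least possible length is $n(\sigma)-1$. The probe of $[\sigma,c]$ therefore reads exactly $[n(\sigma)+c,\infty)$.

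For the probe of $[i]$, repeating the shortest passage by means of $r_i\to p_i$ gives every positive multiple of $n_i$. If $\lambda_i$ is a singleton, these are the only lengths of walks that avoid $r_i\to p_{i+1}$. A walk that takes this transition must go around the whole ring, and its length exceeds $z$.
\end{proof}

\begin{lemma}[Correctness of the reduction]
\label{lem:correct}
$\Read(\mathcal{R}_d)\subseteq\Read(\mathcal{C})$ if and only if $S_d$ is blocked.
\end{lemma}

\begin{proof}
($\Rightarrow$) Let $n$ be admissible, and let $\Lambda$ be the reading of the singleton weighting with vector $n$. Then $\Lambda_0=[z,\infty)$ and $\Lambda\in\Read(\mathcal{C})$. By Lemma~\ref{lem:splitting}, $z=x+x'$ with $x\in\Lambda_{j,1}\cap\Lambda_{j,2}$ and $x'\in\Lambda_{j,3}$ for some $j$. Since $x,x'\le z$, statement 2 of Lemma~\ref{lem:ring} shows that $n$ meets obstruction $j$.

($\Leftarrow$) Let $\Lambda$ be any reading of $\mathcal{R}_d$. If $\Lambda_0=\emptyset$, case 1 of Lemma~\ref{lem:splitting} applies. Otherwise, the vector of the weighting meets some obstruction $j$, with a splitting $z=x+x'$. By Lemma~\ref{lem:ring}, we have $x\in\Lambda_{j,1}\cap\Lambda_{j,2}$, $x'\in\Lambda_{j,3}$, $x,x'\ge3$ and $\Lambda_0=[z,\infty)$. So case 2 applies.
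\end{proof}

\begin{theorem}[Undecidability of closed thorough refinement]
\label{th:undecidable}
For every nonempty finite $AP$ there is an IBA $\M$ over $\Sigma=2^{AP}$ with two boxes, neither on a cycle, for which the following problems are $\Pi^0_1$-complete. Given an IBA $\N$ over $\Sigma$:
\begin{enumerate}
\item decide whether $\M\sqsubseteq_\Sigma\N$;
\item decide whether $\Imp_\Sigma(\M)=\Imp_\Sigma(\N)$.
\end{enumerate}
Both remain $\Pi^0_1$-complete when the number of boxes of $\N$ is bounded by a suitable constant.
\end{theorem}

\begin{proof}
The implementations of an IBA can be enumerated. By Lemma~\ref{lem:saturation}, each can be tested against the other IBA. So the negative instances of both problems are recursively enumerable.

Let $\M=\widehat{\mathcal{C}}$, which does not depend on $d$, and let $\N_d=\widehat{\mathcal{R}_d}$, which has $m$ boxes. By Lemmas~\ref{lem:frame}, \ref{lem:correct} and~\ref{lem:rings}, $\M\sqsubseteq_\Sigma\N_d$ holds exactly when $d$ is not in the halting set. This proves hardness of problem 1.

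For problem 2, let $\N'_d$ be the disjoint union of $\M$ and $\N_d$, which has $m+2$ boxes. By Lemma~\ref{lem:fillings},
\[
\Imp_\Sigma(\N'_d)=\{L\cup L'\mid L\in\Imp_\Sigma(\M),\ L'\in\Imp_\Sigma(\N_d)\}.
\]
In both networks the empty weighting has the empty reading. Thus $\Imp_\Sigma(\M)$ and $\Imp_\Sigma(\N_d)$ have the same least element $\Sigma^\omega\setminus W$, and both are contained in $\Imp_\Sigma(\N'_d)$. By Lemmas~\ref{lem:frame} and~\ref{lem:splitting}, $\Imp_\Sigma(\M)$ is closed under union. Therefore $\Imp_\Sigma(\N'_d)=\Imp_\Sigma(\M)$ if and only if $\M\sqsubseteq_\Sigma\N_d$.
\end{proof}

\begin{corollary}[No complete refinement calculus]
No recursively enumerable proof system is sound and complete for $\sqsubseteq_\Sigma$. When $\M\not\sqsubseteq_\Sigma\N$, the size of the smallest implementation of $\N$ that witnesses the failure has no computable bound in the sizes of $\M$ and $\N$.
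\end{corollary}

\begin{proof}
Such a proof system would make a $\Pi^0_1$-complete set recursively enumerable. Such a bound, together with Lemma~\ref{lem:saturation}, would make it decidable.
\end{proof}

In the open case, by contrast, Theorem~\ref{th:generic} always provides a witness of polynomial size. The reduction above uses both boxes of $\M$, and we do not know whether closed thorough refinement is decidable when $\M$ has only one.

\end{document}
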